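# Query-Optimal Testing of Sparse Polynomials over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Bhattacharyya, George John and Sen recently studied how to test whether $f:\mathbb R^n\to\mathbb R$ is a $k$-sparse polynomial of degree at most $d$, under the Gaussian distribution, from evaluations with additive error $\eta$. Their tester makes $\widetilde O(d^5+d^2/\varepsilon+dk^3)$ queries and requires $\eta<2^{-2^n}$.

We show that the query complexity of this problem, in truncated $\ell_1$-distance, is $\Theta(k+1/\varepsilon)$ for every degree. The upper bound is non-adaptive and holds at a precision independent of $n$, using only Gaussian points and points of $[-1,1]^n$. If the query points are unrestricted, we also obtain one-sided error and tolerate any $\eta<\varepsilon/2$, with $O(k+1/(\varepsilon-2\eta))$ queries. The threshold $\varepsilon/2$ is sharp. Finally, we estimate the distance to sparse polynomials with $\widetilde O(kd/\varepsilon^2)$ Gaussian queries.

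## 1 Introduction

A property tester [BLR93, RS96, GGR98] inspects a few values of a function and decides whether it has a given property or is far from having it. Algebraic properties have mostly been tested over finite fields. Over the reals, Fleming and Yoshida [FY20] treated linearity, and [ABFKY23, AKM25] treated low-degree polynomials. Arora, Bhattacharyya, George John and Sen [ABGS26] turned to sparse representations. They asked whether their query and precision bounds can be improved, whether one-sided error is possible, and whether tolerant testers exist. We answer these questions for sparse polynomials.

**Our problem setting.** The tester has *$\eta$-approximate query access* to a measurable $f:\mathbb R^n\to\mathbb R$. That is, it can evaluate a fixed measurable $\tilde f$ with $|\tilde f-f|\le\eta$ everywhere. Let $\gamma$ be the standard Gaussian distribution, and put

$$\ell(a,b)=\min\{1,|a-b|\},\qquad \mathsf{dist}(f,p)=\mathbb E_{x\sim\gamma}\,\ell(f(x),p(x)),\qquad \|f\|_1=\mathbb E_{x\sim\gamma}|f(x)|.$$

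A *tester* for a class $\mathcal P$ accepts if $f\in\mathcal P$ and rejects if $\mathsf{dist}(f,\mathcal P)=\inf_{p\in\mathcal P}\mathsf{dist}(f,p)\ge\varepsilon$, each with probability at least $2/3$. It has *one-sided error* if it always accepts members of $\mathcal P$.

**Boundedness.** The results of [ABGS26] are phrased for the untruncated distance $\|f-p\|_1$ and for $f$ bounded on a ball. For that distance the size of the bound must enter the query complexity: $\Omega(B/\varepsilon)$ queries are needed even if $|f|\le B$ everywhere (Section 7). Their soundness proof uses a low-degree test that certifies closeness outside a set of measure $\varepsilon$. Up to constants this is closeness in $\mathsf{dist}$, and we read their theorem in that sense. Corollary 2.3 gives our result for the untruncated distance, with the optimal dependence on $B$.

## 2 Our results

Throughout, $k,d\ge1$ are integers and $\varepsilon\in(0,1)$. The letters $c,C$ denote positive absolute constants.

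### 2.1 Testing $k$-sparse low degree polynomials

**Definition 2.1.** $\mathcal P_{n,k}$ is the class of real polynomials in $n$ variables with total degree at most $d$ and at most $k$ monomials. A nonzero constant term counts as a monomial.

Ben-Or and Tiwari [BT88] interpolate a $k$-sparse polynomial from $2k$ exact values. Grigorescu, Jung and Rubinfeld [GJR10] use their Hankel matrices to test the sparsity of a function promised to be a polynomial. Bao et al. [BDNSW25] test sparsity from noisy random examples, under a promise that $f$ is a multilinear polynomial. Without such a promise, the best bound we know of is [ABGS26, Theorem 2.6]: $\widetilde O(d^5+d^2/\varepsilon+dk^3)$ queries, provided $\eta<\min\{\varepsilon,2^{-2^n}\}$.

**Theorem 2.2 (Main theorem).** *Let $M\ge1$ and $\Lambda=2kdM/\varepsilon$. For each row below there is a non-adaptive tester for $\mathcal P_{n,k}$ that is correct on all $f$ with $\|f\|_1\le M$. Each of its queries either is distributed as $\gamma$ or lies in $[-\rho,\rho]^n$.*

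| | Queries | Restriction | $\rho$ |
|---|---|---|---|
| (i) | $4k+O(1/\varepsilon)$ | $\eta\le\Lambda^{-Cd^2}$ | $1$ |
| (ii) | $4k+O(1/\varepsilon)$ | $\eta\le c\varepsilon$ | $\Lambda^{Cd^2}$ |
| (iii) | $O(kd\log(2d)\log\Lambda+1/\varepsilon)$ | $\eta\le c\varepsilon$ | $Cd\sqrt{\log\Lambda}$ |

No entry depends on $n$ or on the smallest coefficient of $f$. Row (ii) uses the fact that the oracle remains accurate far from the origin. Rows (i) and (iii) avoid such distant points. For comparison, the tester of [ABGS26] samples Gaussians with standard deviation up to order $d^2$.

**Corollary 2.3.** *Let $B\ge\varepsilon$ and suppose that $\mathbb E_\gamma(|f|-B)_+\le\varepsilon/16$. Then Theorem 2.2 holds for the distance $\|f-p\|_1$, with $M=1$ and with $\varepsilon/(2B)$ and $\eta/(2B)$ in place of $\varepsilon$ and $\eta$ in all bounds. In particular, $O(k+B/\varepsilon)$ queries suffice when $\eta\le c\varepsilon$.*

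### 2.2 One-sided and tolerant testing

If the query points may be arbitrarily large, no assumption on $f$ is needed.

**Theorem 2.4.** *For every $\eta<\varepsilon/2$ there is a non-adaptive tester for $\mathcal P_{n,k}$ with one-sided error that makes $4k+O(1/(\varepsilon-2\eta))$ queries.*

Tolerant testing [PRR06] amounts to estimating the distance to the class.

**Theorem 2.5.** *Suppose $\|f\|_1\le M$. With $O(kd\,\varepsilon^{-2}\log\Lambda)$ non-adaptive queries, each distributed as $\gamma$, one can estimate $\mathsf{dist}(f,\mathcal P_{n,k})$ to within $\varepsilon+\eta$ with probability at least $2/3$.*

### 2.3 Lower bounds

**Theorem 2.6.** *Let $\varepsilon\le1/4$.*

1. *If $n>k$, every tester for $\mathcal P_{n,k}$ makes $\Omega(k+1/\varepsilon)$ queries. This holds for adaptive testers with exact queries, even under the promise $\|f\|_1\le M$ for a suitable $M=M(k,d)$.*
2. *If $\eta>\varepsilon/2$, no tester exists, even under the promise $|f|\le1$.*

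A lower bound of $\Omega(\max\{d,k,1/\varepsilon\})$ is stated in [ABGS26, Theorem 2.10]. Our upper bounds show that the term $d$ cannot be present in either of the two formulations above. The term $k$ is derived there from communication complexity. Since an exact real answer can carry arbitrarily many bits, we give a direct proof instead.

### Discussion

Our bounds concern queries and precision. The testers fit a sparse polynomial by enumerating supports, and we do not claim polynomial running time. We also do not know whether $O(k+1/\varepsilon)$ queries, $\eta=\Omega(\varepsilon)$ and $\rho=O(1)$ can be achieved together.

### 2.4 New Technical Contributions

**A dimension reduction that costs no queries.** Random partitions of the variables go back to junta testing [FKRSS04] and testing by implicit learning [DLM+07]. The closest results to ours are those of Bshouty [Bsh20] and Bshouty and Haddad [BH26] for Boolean functions. They identify the variables within each block and learn the resulting function, and [BH26] obtains an additive $O(1/\varepsilon)$ term. Their reductions locate the relevant blocks, which would cost about $kd$ queries here. Theorem 5.2 shows that one random identification preserves the distance to all hypotheses at once, so nothing has to be located. Its proof borrows from tolerant junta testing [DMN19, ITW21] the idea that only the few variables of large noisy influence matter.

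**Norming sets for sparse polynomials.** We construct small point sets on which no sparse polynomial of large Gaussian norm can be small. See [BY15, DKT26] for background on norming sets and universal discretization. We combine a sample compression argument in the style of [FW95] with Remez-type inequalities. The one needed for row (iii), Lemma 5.8, is proved by the classical harmonic measure method.

### Organization of the paper

Sections 3 and 4 contain an overview and preliminaries. Section 5 proves Theorem 2.2 and Corollary 2.3. Section 6 proves Theorems 2.4 and 2.5, and Section 7 proves the lower bounds.

## 3 Technical Overview

**Learning.** We color the $n$ variables at random with $N=\Lambda^{O(1)}$ colors and identify variables of the same color. A sparse polynomial remains sparse. Its approximate values on a norming set in $\mathbb R^N$ determine it up to a small Gaussian error. This gives a hypothesis $P$, at a precision governed by $N$ rather than $n$. No low-degree test is used.

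**Checking.** We cut $\mathbb R$ into intervals of equal Gaussian measure and assign an interval to each color, using all intervals equally often. Each variable is then sampled from the interval of its color. The resulting point is exactly Gaussian. We can also predict the value of $f$ there from $P$, without knowing which variables are relevant. Each check therefore costs one query.

**Soundness.** The hypothesis is chosen after the coloring, so the check must be sound for all hypotheses simultaneously. We show that a random coloring creates no new influential variables. Any agreement with a function of few colors then comes from a fixed small set of variables of $f$. Substituting these variables into $P$ gives a sparse polynomial close to $f$.

## 4 Preliminaries

**Notations.** For a function $g$ with values in a real Hilbert space, $|g|$ is its pointwise norm and $\|g\|_2^2=\mathbb E|g|^2$. On a product space, $g_I$ is the conditional expectation of $g$ given the coordinates in $I$. There are at most $(N+1)^d$ monomials of degree at most $d$ in $N$ variables, and each has $\|x^\alpha\|_1\le d^d$.

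**Definition 4.1.** A finite set $\mathcal S\subset\mathbb R^N$ is *$\kappa$-norming* if $\|Q\|_1\le\kappa\max_{\mathcal S}|Q|$ for all $Q\in\mathcal P_{N,2k}$. Necessarily $\kappa\ge1$.

**Fact 4.2 (Brudnyi–Ganzburg [BG73]).** If $\deg Q\le d$ and $|Q|\le1$ on a fraction $\mu$ of $[-1,1]^N$, then $|Q|\le(4N/\mu)^d$ on the whole cube.

**Fact 4.3 (A. A. Markov).** A univariate $\psi$ of degree at most $d$ satisfies $\sup|\psi'|\le d^2\sup|\psi|$ on $[-1,1]$. By iteration, every coefficient of a polynomial $Q$ of degree at most $d$ has absolute value at most $d^{2d}\sup_{[-1,1]^N}|Q|$.

**Fact 4.4 (Carbery–Wright [CW01, Theorem 8]).** There is an absolute constant $C_0$ such that, if $j\ge1$ and $\deg Q\le j$, then $\Pr_{x\sim\gamma}[\,|Q(x)|\ge(C_0j)^{-j}\|Q\|_1]\ge1/2$.

**Fact 4.5 (Orthogonal decomposition [O'D14, Chapter 8]).** For $g$ on a finite product space there are weights $a_S\ge0$ with $\|g_I\|_2^2=\sum_{S\subseteq I}a_S$ for all $I$. Moreover $(g_I)_{I'}=g_{I\cap I'}$, and $\|g_I-g_{I'}\|_2^2=\|g_I\|_2^2-\|g_{I'}\|_2^2$ when $I'\subseteq I$. The Hilbert-valued case follows coordinatewise.

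**Fact 4.6 (Poisson inequality [Gar81, Chapter II]).** If $F$ is entire and bounded on the upper half-plane, then for $y>0$,
$$\log|F(x+iy)|\le\frac1\pi\int_{\mathbb R}\frac{y\,\log^+|F(t)|}{(x-t)^2+y^2}\,dt.$$

**Fact 4.7 (Uniform convergence [LLS01]).** For a class of events of VC dimension $v$, with probability $1-\beta$, a sample of size $O((v+\log(1/\beta))/\delta^2)$ estimates the probabilities of all its events to within $\delta$.

### 4.1 Colorings and test pairs

Fix integers $q\ge3$ and $m$. Cut $\mathbb R$ into consecutive intervals $J_1,\dots,J_q$ of Gaussian measure $1/q$, and let $v_a$ be the Gaussian mean of $J_a$. For $x\in J_a$ put $\bar x=v_a$. Vectors are rounded coordinatewise. The *cell* of $w\in[q]^n$ is $J_w=\prod_iJ_{w_i}$.

The *colors* are the $N=mq$ pairs $(b,a)\in[m]\times[q]$, and $b$ is the *bucket* of $(b,a)$. A *coloring* $z$ gives each $i\in[n]$ an independent uniform color $z_i$, whose bucket we denote by $h(i)$. For a vector $y$ indexed by colors, put $y^z=(y_{z_1},\dots,y_{z_n})$ and $f_z(y)=f(y^z)$. If $f\in\mathcal P_{n,k}$, then $f_z\in\mathcal P_{N,k}$.

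Let $\sigma_1,\dots,\sigma_m$ be independent uniform permutations of $[q]$. We also view $\sigma$ as the vector whose entry at color $(b,a)$ is $\sigma_b(a)$, so that $\sigma^z\in[q]^n$.

A *test pair* $(X,Y)$ for $z$ is generated by drawing $\sigma$, setting $Y_{(b,a)}=v_{\sigma_b(a)}$, and drawing $X$ from $\gamma$ conditioned on the cell $J_{\sigma^z}$. Thus $\bar X=Y^z$. For fixed $\sigma$ and random $z$ the vector $\sigma^z$ is uniform, so $X$ has marginal law $\gamma$. The *loss* of $P\in\mathcal P_{N,k}$ is
$$L_z(P)=\mathbb E\,[\,\ell(f(X),P(Y))\mid z\,].$$

## 5 $k$-Sparse Low Degree Testing

The three rows of Theorem 2.2 come from one algorithm run with three norming sets. We take $q$ and $m$ from Theorem 5.2 below with $\delta=\varepsilon/32$, so that $N\le\Lambda^{O(1)}$.

**Theorem 5.1.** *Let $\mathcal S\subset\mathbb R^N$ be $\kappa$-norming, let $\eta\le\varepsilon/(32\kappa)$, and let $\|f\|_1\le M$. Algorithm 1 makes $|\mathcal S|+\lceil120/\varepsilon\rceil$ non-adaptive queries and satisfies:*

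- **Completeness:** *If $f\in\mathcal P_{n,k}$, it accepts with probability at least $2/3$.*
- **Soundness:** *If $\mathsf{dist}(f,\mathcal P_{n,k})\ge\varepsilon$, it rejects with probability at least $2/3$.*

> **Algorithm 1: Fit-and-Check**
>
> 1. Draw a coloring $z$. Query $\tilde f(y^z)$ for every $y\in\mathcal S$.
> 2. Find $P\in\mathcal P_{N,k}$ with $|P(y)-\tilde f(y^z)|\le\eta$ for all $y\in\mathcal S$. Reject if there is none.
> 3. Draw $\lceil120/\varepsilon\rceil$ independent test pairs $(X,Y)$ for $z$, and query each $\tilde f(X)$.
> 4. Accept if and only if the average of $\ell(\tilde f(X),P(Y))$ is at most $\varepsilon/2$.

We study the loss in Section 5.1, construct norming sets in Section 5.2, and analyze the algorithm in Section 5.3.

### 5.1 Dimension reduction

**Theorem 5.2.** *For $\delta\in(0,1)$ there are $q,m\le(2kdM/\delta)^{O(1)}$ such that the following hold whenever $\|f\|_1\le M$.*

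*(a) For all $z$ and all $P,P'\in\mathcal P_{N,k}$, we have $L_z(P)\le L_z(P')+\|P-P'\|_1+\delta$.*

*(b) For each $p\in\mathcal P_{n,k}$, with probability at least $0.99$ over $z$, we have $L_z(p_z)\le\mathsf{dist}(f,p)+\delta$.*

*(c) With probability at least $0.97$ over $z$, for every $P\in\mathcal P_{N,k}$ there is a random $p\in\mathcal P_{n,k}$ with*
$$\mathbb E_p\,\mathsf{dist}(f,p)\le L_z(P)+\delta.$$
*Moreover, for $x\sim\gamma$ independent of $p$, the value $p(x)$ has the law of $P(y)$ with $y\sim\gamma$.*

Put $K=2kd$. This bounds the number of variables occurring in a member of $\mathcal P_{N,2k}$. We need three lemmas. The first shows that rounding is harmless, however large the coefficients are.

**Lemma 5.3 (Rounding).** *Let $\delta\in(0,1)$ and $q\ge C(MK^3d^2/\delta^4)^2$. Let $Q$ have degree at most $d$ and involve at most $K$ variables. Let $x\sim\gamma$, and let $Z$ be a random variable, possibly dependent on $x$, with $\mathbb E|Z|\le M$. Then*
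$$\mathbb E\,|\ell(Z,Q(x))-\ell(Z,Q(\bar x))|\le\delta.$$

*Proof.* We first show that $\mathbb E|x_i-\bar x_i|\le3/\sqrt q$. By Chebyshev's inequality the bounded intervals $J_a$ have total length at most $\sqrt{2q}$, so they contribute at most $\sqrt{2/q}$. The two unbounded intervals contribute at most $\sqrt{2/q}$, by Cauchy–Schwarz and $\mathbb E(x_i-\bar x_i)^2\le1$.

Put $\theta=\delta^2/(40M)$, $\alpha=\delta/(4Kd)$ and $\beta=\theta\alpha/(2Kd)$. Round the variables of $Q$ one at a time. When $x_i$ is rounded, $Q$ is a univariate polynomial in $x_i$ whose coefficients are independent of $x_i$. If this polynomial is constant, nothing changes. Otherwise its value is multiplied by
$$\prod_r\Big(1+\frac{\bar x_i-x_i}{x_i-r}\Big),$$
where $r$ runs over its complex roots.

Except with probability $Kd\alpha+3K/(\beta\sqrt q)+\delta/4\le3\delta/4$, all the quantities $|x_i-r|$ are at least $\alpha$, all the quantities $|\bar x_i-x_i|$ are at most $\beta$, and $|Z|\le4M/\delta$. In that case
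$$|Q(\bar x)-Q(x)|\le\big((1+\beta/\alpha)^{Kd}-1\big)|Q(x)|\le\theta|Q(x)|.$$
Unless both losses equal $1$, one of $|Q(x)|$ and $|Q(\bar x)|$ is at most $5M/\delta$. Then $|Q(x)|\le10M/\delta$, and the losses differ by at most $10\theta M/\delta=\delta/4$. ∎

The second lemma says that averaging over $\sigma$ simulates averaging over $[q]^n$.

**Lemma 5.4 (Sampling).** *Let $D,F\subseteq[m]$ with $D\neq\emptyset$, and let $z$ be uniform in $(D\times[q])^{n'}$ and independent of $\sigma$. Let $u$ be a Hilbert-valued function on $[q]^{n'}$ with mean zero and $\|u\|_2\le1$. The function $u$ may depend on $\sigma_F=(\sigma_b)_{b\in F}$. Then*
$$\mathbb E\,\big|\mathbb E[u(\sigma^z)\mid z,\sigma_F]\big|^2\le\sqrt{q/|D|}+|F\cap D|/|D|.$$

*Proof.* Let $\sigma'$ agree with $\sigma$ on $F$ and be resampled elsewhere. The left side equals $\mathbb E_{\sigma,\sigma'}\mathbb E_z\langle u(\sigma^z),u(\sigma'^z)\rangle$.

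Fix $\sigma$ and $\sigma'$. The coordinate pairs of $(\sigma^z,\sigma'^z)$ are independent. Each has uniform marginals and transition matrix $\Pi=|D|^{-1}\sum_{b\in D}\Pi_b$, where $\Pi_b$ is the permutation matrix of $\sigma_b'\sigma_b^{-1}$. Let $U$ be the matrix with all entries $1/q$, and put $\lambda=\|\Pi-U\|_{\rm op}\le1$. The matrix $\Pi$ fixes constants and preserves their orthogonal complement. Hence $\Pi^{\otimes n'}$ has norm at most $\lambda$ on functions of mean zero, and the inner expectation is at most $\lambda$.

For $b\notin F$, the matrices $\Pi_b-U$ are independent, have mean zero, and have squared Frobenius norm $q-1$. For $b\in F$, they have operator norm at most $1$. So $\mathbb E\lambda\le(\sqrt{q|D|}+|F\cap D|)/|D|$. ∎

The third lemma is the main step.

**Lemma 5.5 (No new influential variables).** *Let $\delta\in(0,1)$ and $m\ge CqK^{12}/\delta^8$. Let $g$ be a Hilbert-valued function on $[q]^n$ with $|g|\le1$. There is a set $H\subseteq[n]$ such that, with probability at least $0.97$ over $z$, the map $h$ is injective on $H$ and*
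$$\big\|\mathbb E_\sigma[\,g(\sigma^z)-g_H(\sigma^z)\mid\sigma_T]\big\|_2\le\delta\qquad\text{for all }T\subseteq[m]\text{ with }|T|\le K.$$

*Proof.* Write $V(I)=\|g_I\|_2^2=\sum_{S\subseteq I}a_S$, where $\sum_S a_S\le1$. For a small constant $c$, put
$$\tau=c\delta^4/K^5,\qquad \mathrm{Inf}_i=\sum_{S\ni i}a_Se^{-|S|/(8K)},\qquad H=\{i:\mathrm{Inf}_i\ge\tau\}.$$
Since $se^{-s/(8K)}\le3K$ for $s\ge0$, we have $\sum_i\mathrm{Inf}_i\le3K$ and $|H|\le3K/\tau$.

For given $z$, view $G(\sigma)=g(\sigma^z)$ as a function of $m$ independent permutations. Put $W(A)=\|G_A\|_2^2$ for $A\subseteq[m]$, and put $F=h(H)$.

*Step 1: for a random dense $A$, the value $W(A)$ is nearly determined by $A\cap F$.*

Include each bucket in $A$ independently with probability $r_0=1-1/(2K)$. Put $r=|A|/m$ and $I=h^{-1}(A)$. By Chebyshev's inequality, $|r-r_0|\le1/(4K)$ except with probability $4K^2/m$. Fix such an $A$. Both $A$ and its complement have size at least $m/(4K)$. Put $\beta=(4Kq/m)^{1/4}$.

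Condition on $I$. The colors inside $I$ are then uniform in $A\times[q]$, those outside are uniform in $([m]\setminus A)\times[q]$, and all are independent. The function $G'(\sigma)=g_I(\sigma^z)$ depends only on $\sigma_A$. We apply Lemma 5.4 twice.

- Fix the colors inside $I$, and apply it to $g-g_I$ as a function of the coordinates outside $I$, with $D=[m]\setminus A$ and with $\sigma_A$ held fixed. This gives $\mathbb E_z\|G_A-G'\|_2\le\beta$.
- Apply it to $|g_I|^2-V(I)$, with $D=A$ and no bucket held fixed. This gives $\mathbb E_z\big|\|G'\|_2^2-V(I)\big|\le\beta$.

Since $G_A$ and $G'$ have norm at most $1$,
$$\mathbb E_z|W(A)-V(I)|\le3\beta.\tag{1}$$

Given $A$ alone, $I$ contains each coordinate independently with probability $r$. The conditional mean of $V(I)$ given $I\cap H$ is
$$\Phi_r=\sum_Sa_S\,\mathbf 1[S\cap H\subseteq I]\,r^{|S\setminus H|}.$$
The events $S\subseteq I$ and $S'\subseteq I$ are conditionally independent unless $S$ and $S'$ share a coordinate outside $H$. In that case their expected conditional covariance is at most $r^{|S\cup S'|}\le e^{-(|S|+|S'|)/(8K)}$. Therefore
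$$\mathbb E_z(V(I)-\Phi_r)^2\le\sum_{i\notin H}\mathrm{Inf}_i^2\le3K\tau.\tag{2}$$
Also $|\Phi_r-\Phi_{r_0}|\le4K|r-r_0|$, because $sx^{s-1}\le1/(1-x)\le4K$ for integers $s\ge1$ and $0\le x\le1-1/(4K)$.

For fixed $z$, the quantity $\Phi_{r_0}$ depends only on $A\cap F$. Put $e(A)=|W(A)-\Phi_{r_0}|\le1$. Combining these estimates and averaging over $A$ gives
$$\mathbb E_z\mathbb E_A\,e(A)\le\xi:=3\beta+\sqrt{3K\tau}+2K/\sqrt m+4K^2/m.$$
So with probability at least $0.99$ over $z$, we have $\mathbb E_A\,e(A)\le100\xi$.

*Step 2: from a random dense set to every small set.*

Fix such a $z$. Let $|T|\le K$ and $b\in T\setminus F$, and put $\Delta=W(T)-W(T\setminus b)$. By Fact 4.5, $W(A)-W(A\setminus b)\ge\Delta$ for every $A\supseteq T$. The value of $\Phi_{r_0}$ is the same at $A$ and at $A\setminus b$, so $e(A)+e(A\setminus b)\ge\Delta$. The set $A$ is at least as likely as $A\setminus b$. Summing over $A\supseteq T$,
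$$100\xi\ge\Delta\,r_0^{|T|-1}(1-r_0)\ge\Delta/(4K).$$
Removing the elements of $T\setminus F$ one at a time, we get
$$\|G_T-G_{T\cap F}\|_2^2\le400K^2\xi\qquad\text{for all }|T|\le K.\tag{3}$$

*Step 3: identifying $G_F$.*

Let $G^*(\sigma)=g_H(\sigma^z)$. Fix the colors of $H$. Apply Lemma 5.4 to $g-g_H$ as a function of the other coordinates, with $D=[m]$ and with $\sigma_F$ held fixed. By Markov's inequality, with probability at least $0.99$,
$$\|G_F-G^*\|_2^2\le100\big(\sqrt{q/m}+|H|/m\big).\tag{4}$$

Choose $c$ small and then $C$ large. The right sides of (3) and (4) are then at most $\delta^2/4$, and $h$ fails to be injective on $H$ with probability at most $|H|^2/m\le0.01$. The lemma follows from the identity
$$(G-G^*)_T=(G_T-G_{T\cap F})+(G_F-G^*)_T.\qquad∎$$

*Proof of Theorem 5.2.* Choose $q$ and $m$ as in Lemmas 5.3 and 5.5 with parameter $\delta_0=\delta/3$. We may assume that $K^2/q\le\delta_0$ and $100\sqrt{q/m}\le\delta_0^2$.

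On any set of colors, the entries of $\sigma$ are independent uniform elements of $[q]$ conditioned on being distinct within each bucket. This has the following consequence.

> $(\ast)$ If at most $K^2$ pairs of these colors share a bucket, the entries are within total variation distance $\delta_0$ of independent uniform ones.

(a) Put $Q=P-P'$. By the triangle inequality, $(\ast)$, and Lemma 5.3 with $Z=0$,
$$L_z(P)-L_z(P')\le\mathbb E\,\ell(0,Q(Y))\le\mathbb E_{y\sim\gamma}\,\ell(0,Q(\bar y))+\delta_0\le\|Q\|_1+2\delta_0.$$

(b) Put $u(w)=\mathbb E[\ell(f(x),p(\bar x))\mid x\in J_w]$. Then $L_z(p_z)=\mathbb E_\sigma u(\sigma^z)$. Lemma 5.3 gives $\mathbb Eu\le\mathsf{dist}(f,p)+\delta_0$. Lemma 5.4 gives $\mathbb E_z(L_z(p_z)-\mathbb Eu)^2\le\sqrt{q/m}$. Now apply Chebyshev's inequality.

(c) Let $\phi_a\in L_2(\mathbb R)$ be the indicator of $[a,a+1]$, so that $\langle\phi_a,\phi_b\rangle=1-\ell(a,b)$. Apply Lemma 5.5 to
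$$g(w)=\mathbb E[\phi_{f(x)}\mid x\in J_w],$$
and fix $z$ for which its conclusion holds.

Let $P\in\mathcal P_{N,k}$. Let $R$ be the set of colors occurring in $P$, and let $T$ be the set of their buckets. The unit vector $\phi_{P(Y)}$ depends only on $\sigma_T$, so
$$1-L_z(P)=\mathbb E_\sigma\langle g(\sigma^z),\phi_{P(Y)}\rangle\le\mathbb E_\sigma\langle g_H(\sigma^z),\phi_{P(Y)}\rangle+\delta_0.$$
The last inner product lies in $[0,1]$ and depends only on the entries of $\sigma$ on $R\cup\{z_i:i\in H\}$. Since $h$ is injective on $H$, at most $\binom K2+K\le K^2$ pairs of these colors share a bucket. By $(\ast)$ we may make the entries independent at a cost of $\delta_0$.

To do so, take independent standard Gaussians $x\in\mathbb R^n$ and $\omega\in\mathbb R^N$. Put $y_{z_i}=x_i$ for $i\in H$, and let $y$ agree with $\omega$ on all other colors. Then $y\sim\gamma$. If $x\in J_w$, then $\bar y$ depends on $x$ only through $w_H$. Hence
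$$1-L_z(P)\le\mathbb E\langle g_H(w),\phi_{P(\bar y)}\rangle+2\delta_0=1-\mathbb E\,\ell(f(x),P(\bar y))+2\delta_0.$$
Lemma 5.3 with $Z=f(x)$ now gives $\mathbb E\,\ell(f(x),P(y))\le L_z(P)+\delta$.

For fixed $\omega$, the polynomial $p(x)=P(y)$ arises from $P$ by renaming some variables and substituting constants for the rest. So $p\in\mathcal P_{n,k}$, and it has both required properties. ∎

### 5.2 Norming sets for sparse polynomials

In this subsection $N$ is arbitrary.

**Lemma 5.6.** *Let $\nu$ be an absolutely continuous distribution on $\mathbb R^N$, and let $\|\cdot\|$ be a norm on polynomials of degree at most $d$. Suppose that $\Pr_{y\sim\nu}[|Q(y)|\le1]\le\mu\le1$ whenever $\|Q\|>\kappa$. Let $\mathcal S$ consist of $t\ge2k$ independent samples from $\nu$. Then, except with probability*
$$\big(2t(N+1)^d\big)^{2k}\mu^{t-2k},$$
*every $Q\in\mathcal P_{N,2k}$ satisfies $\|Q\|\le\kappa\max_{\mathcal S}|Q|$.*

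*Proof.* Fix a set of $r\le2k$ monomials. There are at most $(N+1)^{2kd}$ choices. A nonzero polynomial vanishes only on a null set, so almost surely evaluation on $\mathcal S$ is injective on their span. The polynomials in the span with $\max_{\mathcal S}|Q|\le1$ then form a bounded polytope.

If this polytope contains a point of norm greater than $\kappa$, then one of its vertices has norm greater than $\kappa$. Every vertex is the unique solution of $r$ equations $Q(y)=\pm1$ with $y\in\mathcal S$. There are at most $(2t)^r$ choices of sample indices and signs. For each choice, the solution is independent of the other $t-r$ samples. If its norm exceeds $\kappa$, it satisfies their constraints with probability at most $\mu^{t-r}$. A union bound completes the proof. ∎

**Lemma 5.7.** *There are a set $\mathcal S_0\subset[-1,1]^N$ of $4k$ points and a number $\kappa_0\le(2kdN)^{O(d^2)}$ such that every coefficient of every $Q\in\mathcal P_{N,2k}$ has absolute value at most $\kappa_0\max_{\mathcal S_0}|Q|$. With $\kappa_1=2kd^d\kappa_0$, the set $\mathcal S_0$ is $\kappa_1$-norming and the set $\{0\}\cup\kappa_1\mathcal S_0$ is $2$-norming.*

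*Proof.* Apply Lemma 5.6 with the uniform distribution and the supremum norm on the cube, taking
$$t=4k,\qquad\mu=\frac1{16k(N+1)^d},\qquad\kappa=(4N/\mu)^d.$$
Its hypothesis is Fact 4.2, and the failure probability is at most $4^{-k}$. By Fact 4.3 we may take $\kappa_0=d^{2d}\kappa$. Summing over the monomials shows that $\mathcal S_0$ is $\kappa_1$-norming.

Now suppose $|Q|\le1$ on $\{0\}\cup\kappa_1\mathcal S_0$. The constant term of $Q$ is at most $1$ in absolute value. The coefficient bound for $Q(\kappa_1y)$ shows that the other coefficients of $Q$ are at most $\kappa_0/\kappa_1$ in absolute value. Hence $\|Q\|_1\le2$. ∎

For row (iii) we need a bounded norming constant at radius about $d$. The next lemma bounds the $j$-th coefficient of a polynomial with a loss exponential in $j$, rather than in $d$.

**Lemma 5.8.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\psi(w)=\sum_{j\le d}\psi_jw^j$ and*
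$$E=\{t\in[-\pi d,\pi d]:|\psi(d\sin(t/d))|>1\}.$$
*If $\int_E\frac{dt}{1+|t|}\le\frac1{400}$, then $|\psi_0|\le C_1$ and $|\psi_j|\le(C_1/j)^j$ for $1\le j\le d$.*

*Proof.* Put $F(\zeta)=\psi(d\sin(\zeta/d))$ and
$$A=\int_{\mathbb R}\frac{\log^+|F(t)|}{1+t^2}\,dt<\infty.$$
The functions $e^{i\zeta}F(\pm\zeta)$ are polynomials in $e^{i\zeta/d}$, so they are bounded on the upper half-plane. By Fact 4.6, for $y\ne0$,
$$\log^+|F(x+iy)|\le|y|+\int_{\mathbb R}\frac{|y|}{\pi((x-t)^2+y^2)}\log^+|F(t)|\,dt.$$

Fix $\zeta\in\mathbb C$, put $s=1+|\zeta|$, and let $0<|y|\le2s$. The integral of the kernel over $|x|\le2s$ is at most $1$, and it is at most $32s^2/(\pi t^2)$ when $|t|\ge4s$. So it is always at most $17s^2/(1+t^2)$. The disc of radius $s$ about $\zeta$ lies in the square $|x|,|y|\le2s$, and $\log^+|F|$ is nonnegative and subharmonic. Therefore
$$\log^+|F(\zeta)|\le\frac{4s}{\pi s^2}\,(8s^2+17s^2A)\le22(1+A)(1+|\zeta|).\tag{5}$$

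The function $F$ has period $2\pi d$. For $|t|\le\pi d$,
$$\sum_{j\in\mathbb Z}\frac1{1+(t+2\pi dj)^2}\le\frac1{1+t^2}+\frac1{4d^2}\le\frac4{1+t^2}.$$
Using (5) on the real line, we obtain
$$A\le88(1+A)\int_E\frac{1+|t|}{1+t^2}\,dt\le176(1+A)\int_E\frac{dt}{1+|t|}\le\frac{1+A}2.$$
So $A\le1$.

By the power series of $\arcsin$, every complex $w$ with $|w|\le d$ equals $d\sin(\zeta/d)$ for some $|\zeta|\le2|w|$. By (5), $|\psi(w)|\le e^{44(1+2|w|)}$ for these $w$. Taking $w=0$, and applying Cauchy's estimate on the circle $|w|=j$, gives the lemma with $C_1=e^{132}$. ∎

**Lemma 5.9.** *There is a $2C_1$-norming set of $O(kd\log(2d)\log(2kdN))$ points, all of whose coordinates are $O(d\sqrt{\log(2kdN)})$.*

*Proof.* Put $C_2=2C_0C_1$. Let $\nu$ be the law of $y=C_2\,d\sin(\vartheta/d)\,u$. Here $u\sim\gamma$, and $\vartheta$ is independent of $u$ with density proportional to $1/(1+|\vartheta|)$ on $[-\pi d,\pi d]$.

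Suppose $\deg Q\le d$ and $\|Q\|_1>2C_1$. For some $j$, the homogeneous part $Q_j$ of degree $j$ has $\|Q_j\|_1>C_12^{-j}$. The polynomial $\psi(w)=Q(C_2wu)$ has $\psi_j=C_2^jQ_j(u)$. If $j=0$, then $|\psi_0|>C_1$. If $j\ge1$, then Fact 4.4 gives $|\psi_j|>(C_1/j)^j$ with probability at least $1/2$ over $u$. For these $u$ the hypothesis of Lemma 5.8 must fail. Hence
$$\Pr_{y\sim\nu}[\,|Q(y)|>1\,]\ge\frac1{1600\ln(1+\pi d)}.$$

By Lemma 5.6, $t=O(kd\log(2d)\log(2kdN))$ samples form a $2C_1$-norming set with probability at least $3/4$. With probability at least $3/4$, all $Nt$ Gaussian coordinates used are $O(\sqrt{\log(2Nt)})$. Some outcome has both properties. ∎

### 5.3 Analysis of the tester

*Proof of Theorem 5.1.* Given $z$, the polynomial $P$ is fixed. The terms averaged in Step 4 are then independent and lie in $[0,1]$. Their mean $\mu$ is within $\eta\le\varepsilon/32$ of $L_z(P)$, and their variance is at most $\mu$. By Chebyshev's inequality, Step 4 accepts with probability at least $0.9$ if $\mu\le\varepsilon/4$, and rejects with probability at least $0.9$ if $\mu\ge3\varepsilon/4$.

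**Completeness.** The polynomial $f_z$ is feasible in Step 2, so some $P$ is found. Since $P-f_z\in\mathcal P_{N,2k}$, the norming property gives $\|P-f_z\|_1\le2\kappa\eta\le\varepsilon/16$. By Theorem 5.2(a) and (b), with probability at least $0.99$ we have $L_z(P)\le\varepsilon/16+2\delta=\varepsilon/8$. Then $\mu\le\varepsilon/4$.

**Soundness.** By Theorem 5.2(c), with probability at least $0.97$ every $P\in\mathcal P_{N,k}$ has $L_z(P)\ge\varepsilon-\delta$. Then either Step 2 rejects or $\mu\ge3\varepsilon/4$.

**Query complexity.** Queries occur only in Steps 1 and 3, and none depends on an answer. ∎

*Proof of Theorem 2.2.* Apply Theorem 5.1 with $\mathcal S_0$ for row (i), with $\{0\}\cup\kappa_1\mathcal S_0$ for row (ii), and with the set of Lemma 5.9 for row (iii). The stated bounds follow from $N\le\Lambda^{O(1)}$. Every coordinate of $y^z$ is a coordinate of $y$, and every $X$ has law $\gamma$. ∎

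*Proof of Corollary 2.3.* Divide $f,\tilde f,\varepsilon,\eta$ by $2B$, so that we may assume $B=1/2$. Write $\mathrm{tail}(f)=\mathbb E_\gamma(|f|-1/2)_+$. Then $\mathrm{tail}(f)\le\varepsilon/16$ and $\|f\|_1\le1$. Run Algorithm 1, and also reject if $\mathrm{tail}(P)>\varepsilon/8$.

**Completeness.** With probability at least $0.99$, the variables of $f$ receive distinct colors. Then $\mathrm{tail}(P)\le\mathrm{tail}(f)+\|P-f_z\|_1\le\varepsilon/8$, so the new check passes.

**Soundness.** Clipping both functions to $[-1/2,1/2]$ shows that
$$\|f-p\|_1\le\mathsf{dist}(f,p)+\mathrm{tail}(f)+\mathrm{tail}(p).$$
The random $p$ of Theorem 5.2(c) has $\mathbb E_p\,\mathrm{tail}(p)=\mathrm{tail}(P)$. So if $P$ passes the new check, then $\varepsilon\le L_z(P)+\varepsilon/32+\varepsilon/16+\varepsilon/8$. Again $\mu\ge3\varepsilon/4$. ∎

## 6 One-Sided and Tolerant Testing

### 6.1 One-sided error

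*Proof of Theorem 2.4.* Put $\delta=(\varepsilon-2\eta)/4$ and $t=\lceil3/\delta\rceil$. Choose $L\ge1$ so that $t$ Gaussian points all lie in $[-L,L]^n$ with probability at least $0.9$. Take $\mathcal S_0$ and $\kappa_0$ from Lemma 5.7 with $N=n$, and put $\rho=2k\kappa_0L^d/\delta$.

> **Algorithm 2: One-Sided-Fit-and-Check**
>
> 1. Query $\tilde f$ on $\rho\mathcal S_0$. Find $P\in\mathcal P_{n,k}$ within $\eta$ of every answer. Reject if there is none.
> 2. Let $P_0$ consist of the nonconstant terms of $P$ whose coefficients exceed $\kappa_0/\rho$ in absolute value.
> 3. Query $\tilde f$ at $t$ independent Gaussian points. Accept if one of them lies outside $[-L,L]^n$.
> 4. Accept if and only if there is $a\in\mathbb R$ such that $P_0+a\in\mathcal P_{n,k}$ and $|\tilde f-P_0-a|\le\eta+\delta$ at all $t$ points.

**Completeness.** Let $f\in\mathcal P_{n,k}$. Step 1 succeeds, and $|P-f|\le2\eta<1$ on $\rho\mathcal S_0$. By Lemma 5.7, the nonconstant coefficients of $P-f$ are at most $\kappa_0/\rho$ in absolute value. So every monomial of $P_0$ occurs in $f$, and $P_0+f(0)\in\mathcal P_{n,k}$. The difference $f-P_0-f(0)$ has at most $k$ terms, with coefficients at most $2\kappa_0/\rho$ in absolute value. It is therefore bounded by $\delta$ on $[-L,L]^n$. If Step 4 is reached, it accepts with $a=f(0)$.

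**Soundness.** Let $\mathsf{dist}(f,\mathcal P_{n,k})\ge\varepsilon$, and suppose Step 1 succeeds. Put $Z=f(x)-P_0(x)$ with $x\sim\gamma$. Choose quantiles $\alpha\le\beta$ with
$$\Pr[Z<\alpha]\le\delta\le\Pr[Z\le\alpha],\qquad\Pr[Z>\beta]\le\delta\le\Pr[Z\ge\beta].$$
With probability at least $0.9-2e^{-3}>2/3$, Step 3 does not accept, and the sample contains a point with $Z\le\alpha$ and a point with $Z\ge\beta$.

Suppose that Step 4 then accepts with some $a$. The interval of radius $2\eta+\delta$ about $a$ contains all sampled values of $Z$, and hence contains $[\alpha,\beta]$. This gives $\mathsf{dist}(f,P_0+a)\le2\eta+3\delta<\varepsilon$, a contradiction.

**Query complexity.** There are $4k+t$ queries, and none depends on an answer. ∎

### 6.2 Distance estimation

*Proof of Theorem 2.5.* Use Theorem 5.2 with $\delta=\varepsilon/3$. Draw a coloring $z$ and $t$ independent test pairs for it. Output the infimum, over $P\in\mathcal P_{N,k}$, of the average of $\ell(\tilde f(X),P(Y))$.

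Fix a support for $P$. Each event $|f(X)-P(Y)|>\theta$ is a union of two halfspaces in the at most $k+1$ features given by $f(X)$ and the monomials of $Y$ in the support. These events form a class of VC dimension $O(k)$. Apply Fact 4.7, and take a union bound over the at most $(N+1)^{kd}$ supports. For $t=O(kd\,\delta^{-2}\log N)$, with probability at least $0.99$ the probabilities of all these events are estimated to within $\delta$.

Since $\ell(a,b)=\int_0^1\mathbf 1[|a-b|>\theta]\,d\theta$, the output is then within $\delta+\eta$ of $\inf_PL_z(P)$. Apply Theorem 5.2(c), and apply Theorem 5.2(b) to a polynomial whose distance from $f$ is within $\delta$ of the infimum. With probability at least $0.96$, they show that $\inf_PL_z(P)$ is within $2\delta$ of $\mathsf{dist}(f,\mathcal P_{n,k})$. ∎

## 7 Lower Bounds

The three arguments below prove Theorem 2.6.

### 7.1 A lower bound of $\Omega(k)$ queries

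**The hard instances.** Put $K=k+1$ and $f_a(x)=\lambda\sum_{i\le K}a_ix_i$, where $\lambda=\lambda(k,d)$ is large. In the NO distribution, $a$ is a standard Gaussian vector. In the YES distribution, one uniformly chosen coordinate of this vector is set to zero, so that $f_a\in\mathcal P_{n,k}$. In both cases $\|f_a\|_1\le M:=10\lambda\sqrt K$ with probability at least $0.99$.

In the NO case, $\min_i|a_i|\ge1/(100K)$ with probability at least $0.99$. Every $p\in\mathcal P_{n,k}$ omits one of the monomials $x_1,\dots,x_K$. So $f_a-p$ has a coefficient of absolute value at least $\lambda/(100K)$. It has degree at most $d$ and involves at most $K+kd$ variables. By equivalence of norms on this finite-dimensional space, $\|f_a-p\|_1\ge(C_0d)^d$ once $\lambda$ is large enough in terms of $k$ and $d$. Fact 4.4 then gives $\mathsf{dist}(f_a,p)\ge1/2$.

A tester must therefore satisfy
$$\Pr_{\rm NO}[\text{reject}]-\Pr_{\rm YES}[\text{reject}]\ge0.98\cdot\tfrac23-\tfrac13-0.01>0.3.\tag{6}$$

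**Indistinguishability.** Suppose the tester makes $t<K$ queries, and fix its coins. By Gram–Schmidt, we may assume that it observes $b_s=\langle a,u_s\rangle$ for $s\le t$. Here the vectors $u_s\in\mathbb R^K$ are orthonormal, and $u_s$ is determined by $b_1,\dots,b_{s-1}$. In the NO case, $b$ is a standard Gaussian vector in $\mathbb R^t$.

Put $w_i=(u_{1,i},\dots,u_{t,i})$, which is a function of $b$. Orthonormality gives
$$\sum_i|w_i|^2=t,\qquad\sum_i\langle w_i,b\rangle^2=|b|^2.$$

Consider the YES case with $a_i=0$. The conditional law of each answer, given the previous ones, is the same as if the queries made so far had been fixed in advance. So on the set $\{b:|w_i|<1\}$, the transcript has density equal to that of $\mathcal N(0,I-w_iw_i^\top)$ at $b$. Its ratio to the NO density is
$$(1-|w_i|^2)^{-1/2}\exp\Big(-\frac{\langle w_i,b\rangle^2}{2(1-|w_i|^2)}\Big).$$
This is at least $1-\langle w_i,b\rangle^2$ when $|w_i|^2\le1/2$. Hence
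$$\Pr_{a_i=0}[\text{reject}]\ge\Pr_{\rm NO}[\text{reject}]-\mathbb E_{\rm NO}\big[2|w_i|^2+\langle w_i,b\rangle^2\big].$$
Averaging over $i$ and over the coins bounds the left side of (6) by $3t/K$. Thus $t\ge K/10$. ∎

### 7.2 The dependence on $\varepsilon$ and $\eta$

Let $r\ge2$ and $L>d$ be integers, and let $0<\lambda\le1$. Cut $\mathbb R$ into $rL$ consecutive intervals of equal Gaussian measure. For $0\le j<r$, let $f_j(x)=\lambda$ if $x_1$ lies in an interval whose index is $j$ modulo $r$, and let $f_j(x)=0$ otherwise.

**Lemma 7.1.** *Every polynomial $p$ of degree at most $d$ has $\mathsf{dist}(f_j,p)\ge\frac\lambda r\left(1-\frac dL\right)$.*

*Proof.* Fix $x_2,\dots,x_n$, and let $\hat p$ be $p$ clipped to $[0,\lambda]$. Then $\ell(f_j,p)\ge|f_j-\hat p|$. As a function of $x_1$, $\hat p$ has at most $d$ monotone pieces, so its total variation is at most $d\lambda$.

Group the intervals into $L$ blocks of $r$ consecutive intervals. Each block contains an interval where $f_j=\lambda$ and one where $f_j=0$. If $\hat p$ has oscillation $o$ on the block, these two intervals contribute at least $(\lambda-o)/(rL)$ to $\mathbb E|f_j-\hat p|$. The oscillations sum to at most $d\lambda$. Sum over the blocks and average over $x_2,\dots,x_n$. ∎

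**A lower bound of $\Omega(1/\varepsilon)$ queries.** Take $\lambda=1$, $L=2d$ and $r=\lfloor1/(2\varepsilon)\rfloor$. Each $f_j$ is then $\varepsilon$-far from $\mathcal P_{n,k}$. The supports of the $f_j$ are disjoint. So for uniform $j$, the $t$ queries made on the zero function meet the support of $f_j$ with probability at most $t/r$. A tester must distinguish $f_j$ from zero, which forces $t\ge r/3$. ∎

Multiplying these functions by $B$ shows that the untruncated distance requires $\Omega(B/\varepsilon)$ queries under the promise $|f|\le B$, whenever $B\ge4\varepsilon$.

**No tester exists for $\eta>\varepsilon/2$.** Take $r=2$ and $\lambda=\min\{1,4\eta\}$, so that $\lambda>2\varepsilon$. For large $L$, Lemma 7.1 shows that $f_0$ is $\varepsilon$-far from $\mathcal P_{n,k}$. The constant $\lambda/2$ belongs to $\mathcal P_{n,k}$. The average of these two functions is within $\lambda/4\le\eta$ of each of them everywhere, so it is a valid oracle for both. ∎
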